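# Null distribution of the maximum mean discrepancy statistic: A short proof by conditioning in two ways

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two samples of possibly different sizes from one distribution, the scaled unbiased estimator of the squared maximum mean discrepancy (MMD) converges in distribution to a centered $\chi^2$-type mixture. This is Theorem 3.1 of Zhang and Smaga (2022). The usual proofs, including those through the central limit theorem in Hilbert space, cut an expansion at a finite level, apply the multivariate central limit theorem, bound the remainder uniformly in the sample size and interchange two limits. We give a proof without any of these steps. We evaluate one Gaussian random function at the observations and take the difference of the two sample means. Given the data, this difference is normal, and its variance is the squared norm underlying the test statistic. Given the function, it is asymptotically normal by the univariate central limit theorem, and its variance is the $\chi^2$-type mixture. Comparing these two descriptions proves the theorem under its original assumptions.

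**MSC2020 subject classifications:** Primary 62E20; secondary 60F05, 62G10.

**Keywords and phrases:** Chi-square-type mixture, Gaussian random function, Laplace transform, maximum mean discrepancy, two-sample problem.

## 1. Introduction

### 1.1. Two-sample problem and the null distribution

Kernel methods make it possible to compare two samples of vectors, curves or other objects in a metric space. Each distribution is represented by its mean in a reproducing kernel Hilbert space (RKHS), and the distance between the two means is the MMD [3, 8]. Calibrating the resulting test without resampling requires the null distribution of an estimator of this distance.

Zhang and Smaga [18, Theorem 3.1] show that, for unequal as well as equal sample sizes, the null limit of their statistic is $\sum_r\lambda_r(A_r-1)$. Here the $A_r$ are independent $\chi_1^2$ variables and the $\lambda_r$ are the eigenvalues of the centered kernel. Their three-cumulant approximations are built on this theorem, and its proof is our subject.

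### 1.2. Existing proofs

The classical approach is spectral truncation, as used for degenerate U-statistics by Serfling [15, Section 5.5.2]. One keeps $q$ terms of the expansion of the kernel and finds their joint limit by the multivariate central limit theorem (CLT). One then bounds the discarded terms, both in the statistic and in its limit, and lets $q\to\infty$. Gretton et al. [8, Theorem 12] treat the MMD in this way, and the proof in [18] also rests on truncation. Wei et al. [17] extend the approach to sample sizes that are not proportional.

The simplest earlier approach known to us regards the statistic, up to diagonal terms, as the squared norm of a sum in a Hilbert space. The limit then follows from the Hilbert space CLT [4, Theorem 2.7], the continuous mapping theorem and the Karhunen–Loève expansion. This is brief when the Hilbert space CLT is quoted, but that theorem contains the passage to infinite dimension, which is the whole difficulty. Fernández and Rivera [7, Theorem 1] write this passage out for kernel tests. They need finite-dimensional convergence, a tightness condition on the tail of the expansion, and the approximation theorem [1, Theorem 3.2].

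Recent quantitative results use Stein's method [6], or Lindeberg replacement with finite approximations of the kernel [5]. They address harder problems and assume higher moments.

### 1.3. Goals and results

We prove Theorem 3.1 of [18] under the assumptions made there, by an argument which

- uses the CLT only for i.i.d. real random variables;
- has no truncation level, and hence no remainder estimate and no interchange of two limits;
- needs neither tightness nor weak convergence in a Hilbert space.

In place of these we use Fubini's theorem and the continuity theorem for Laplace transforms on $[0,\infty)$.

The ingredients have a history. Writing $e^{-t^2\|z\|^2/2}$ as a Gaussian average of exponentials of linear forms in $z$ is the Hubbard–Stratonovich device [9]. It is also a known tool in work on normal approximation over balls in Hilbert space; see [14] for that subject. Kanagawa et al. [11, Proposition 6.1 and Remark 6.4] describe the squared MMD as the variance of a linear functional of a Gaussian process. Applying the CLT conditionally to obtain a normal variance mixture goes back at least to Blum et al. [2]. Computing one expectation in two orders to identify a Laplace transform is the idea of the proof of Schoenberg's theorem presented by Khoshnevisan [12], who traces it to earlier authors. Our contribution is to combine these ideas through the observation that the conditional variance in the univariate CLT is itself the required $\chi^2$-type mixture. We have not seen the theorem proved in this way.

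Section 2 defines the statistic. Section 3 states the theorem and explains the argument, and Section 4 concludes. Complete proofs are in Appendix A.

## 2. Hypotheses and test statistic

Let $\mathcal Y$ be a separable metric space, and consider two independent samples

$$y_{\alpha1},\dots,y_{\alpha n_\alpha}\overset{\text{i.i.d.}}{\sim}P_\alpha\quad(\alpha=1,2),$$

with $n_1,n_2\ge2$ and $n=n_1+n_2$. The null hypothesis is $H_0:P_1=P_2$.

Let $K$ be a measurable reproducing kernel on $\mathcal Y\times\mathcal Y$, with RKHS $\mathcal H$ and feature map $\phi(y)=K(\cdot,y)$. The statistic of [18] is

$$T_n=\frac{n_1n_2}{n}(S_{11}+S_{22}-2S_{12}), \tag{1}$$

where

$$S_{\alpha\alpha}=\frac{1}{n_\alpha(n_\alpha-1)}\sum_{j\ne k}K(y_{\alpha j},y_{\alpha k}),\qquad S_{12}=\frac1{n_1n_2}\sum_{j=1}^{n_1}\sum_{k=1}^{n_2}K(y_{1j},y_{2k}).$$

## 3. Asymptotic null distribution

Under $H_0$, write $P$ for the common distribution. As in [18], let $\mu=E(\phi(y))\in\mathcal H$ be its mean embedding, so that $\langle h,\mu\rangle=\int h\,dP$ for $h\in\mathcal H$. The centered kernel is

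$$\tilde K(y,y')=\langle\phi(y)-\mu,\phi(y')-\mu\rangle=K(y,y')-\mu(y)-\mu(y')+\|\mu\|^2 .$$

Define $\tilde S_{\alpha\alpha}$, $\tilde S_{12}$ and $\tilde T_n$ by putting $\tilde K$ in place of $K$ in Section 2. A kernel of the form $b(y)+b(y')$ contributes zero to (1), so $\tilde T_n=T_n$.

The assumptions are those of [18].

**Assumption 1.** *The $n$ observations are independent, each with distribution $P$.*

**Assumption 2.** *The ratio $n_1/n$ tends to some $\tau\in(0,1)$ as $n\to\infty$.*

**Assumption 3.** *$\int\tilde K(y,y)\,P(dy)<\infty$.*

Since $\tilde K^2(y,y')\le\tilde K(y,y)\tilde K(y',y')$, Assumption 3 gives $\tilde K\in L^2(P\otimes P)$. Let $\lambda_1,\lambda_2,\dots$ be the nonzero eigenvalues, with multiplicity, of the integral operator with kernel $\tilde K$ on $L^2(P)$. Let $\psi_1,\psi_2,\dots$ be corresponding orthonormal eigenfunctions. If there are only finitely many, all sums over $r$ are finite. The following standard facts, which underlie the earlier proofs as well, are verified in Lemma A.1:

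$$\lambda_r>0,\qquad\Lambda:=\sum_r\lambda_r<\infty,\qquad\int\psi_r\,dP=0, \tag{2}$$

$$\tilde K(y,y')=\sum_r\lambda_r\psi_r(y)\psi_r(y')\quad\text{for }P\otimes P\text{-almost all }(y,y'). \tag{3}$$

**Theorem 3.1** ([18, Theorem 3.1]). *If Assumptions 1–3 hold, then as $n\to\infty$,*

$$\tilde T_n\xrightarrow{d}\sum_r\lambda_r(A_r-1),\qquad A_r\overset{\text{i.i.d.}}{\sim}\chi_1^2 .$$

**Remark 3.1.** *The idea of the proof is as follows. We have $\tilde T_n=\|Z_n\|^2-\Lambda+o_p(1)$, where $Z_n$ is the scaled difference of the two mean feature vectors. Take independent standard normal variables $g_r$, put $f=\sum_r\sqrt{\lambda_r}\,g_r\psi_r$, and let $D_n$ be the scaled difference of the two sample means of $f$. Given the data, $D_n$ is exactly $\mathcal N(0,\|Z_n\|^2)$. Given $f$, it is asymptotically $\mathcal N(0,V)$, where $V=\int f^2dP=\sum_r\lambda_rg_r^2$. The characteristic function of a centered normal variance mixture is the Laplace transform of the variance, evaluated at $t^2/2$. Hence $\|Z_n\|^2\xrightarrow{d}V$.*

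**Remark 3.2.** *The proof does not need $K$ to be bounded, continuous or characteristic, or $\mathcal H$ to be separable. It also works unchanged for $\tau\in[0,1]$, provided that $\min(n_1,n_2)\to\infty$. Every subsequence of $n_1/n$ has a convergent subsequence, and the limit law does not depend on $\tau$. Therefore Assumption 2 can be replaced by $\min(n_1,n_2)\to\infty$. For separable $\mathcal H$, this extension was obtained by truncation in [17, Theorem 3.7].*

## 4. Concluding remarks

We have reduced the null limit of the MMD statistic to the two-sample CLT for a single real function of the observations. No tail estimate arises, because all eigendirections are combined in that function before $n$ tends to infinity. Summability of the eigenvalues ensures that the function has finite variance, and the limit can be read off from that variance.

The argument relies on nonnegative definiteness and a finite trace, both of which hold in the setting of [18]. It does not replace the classical theory for degenerate U-statistics with arbitrary square integrable kernels. The results of [18] on power and on cumulant estimation are separate statements, which we have not revisited.

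## Appendix A: Proofs

We use the law of large numbers and the CLT for i.i.d. real variables, Slutsky's lemma, basic measure and Hilbert space theory, and the following three textbook facts.

- **(F1)** A symmetric kernel in $L^2(P\otimes P)$ equals $\sum_r\lambda_r\psi_r(y)\psi_r(y')$ in $L^2(P\otimes P)$, where the sum runs over the nonzero eigenvalues of its integral operator and the $\psi_r$ are corresponding orthonormal eigenfunctions [13, Chapter VI].
- **(F2)** A series of independent centered real random variables with summable variances converges almost surely [10, Chapter 4].
- **(F3)** If $X_n$ and $X$ take values in $[0,\infty)$ and $E(e^{-sX_n})\to E(e^{-sX})$ for all $s\ge0$, then $X_n\xrightarrow{d}X$ [10, Chapter 5].

The lemma below is standard (compare [16]). It only supplies the expansion in terms of which the theorem is stated, and it does not involve the samples.

**Lemma A.1.** *Under Assumption 3, (2) and (3) hold, and the $\psi_r$ have versions such that $\xi(y):=(\sqrt{\lambda_r}\,\psi_r(y))_r\in\ell^2$ for every $y$.*

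*Proof of Lemma A.1.* Define $(Bh)(y)=\langle h,\phi(y)-\mu\rangle=h(y)-\int h\,dP$. Each $h\in\mathcal H$ is measurable, being a pointwise limit of linear combinations of the functions $K(\cdot,y')$. By Assumption 3, $B$ is a bounded operator from $\mathcal H$ to $L^2(P)$, and its range consists of centered functions. Since $B(\phi(y)-\mu)=\tilde K(y,\cdot)$, we have

$$(BB^*\psi)(y)=\langle B^*\psi,\phi(y)-\mu\rangle=\int\tilde K(y,y')\psi(y')\,P(dy').$$

Thus $BB^*$ is the integral operator with kernel $\tilde K$. It follows that $\lambda_r>0$ and that the elements $e_r=B^*\psi_r/\sqrt{\lambda_r}$ are orthonormal. We may take $\psi_r=Be_r/\sqrt{\lambda_r}$, which is centered.

Bessel's inequality gives $\|\xi(y)\|^2=\sum_r\langle e_r,\phi(y)-\mu\rangle^2\le\tilde K(y,y)$, and integration gives $\Lambda<\infty$. The series in (3) converges everywhere to $\langle\xi(y),\xi(y')\rangle$, and by (F1) it converges to $\tilde K$ in $L^2(P\otimes P)$. The two limits agree almost everywhere. □

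**Theorem 3.1.** *If Assumptions 1–3 hold, then as $n\to\infty$,*

$$\tilde T_n\xrightarrow{d}\sum_r\lambda_r(A_r-1),\qquad A_r\overset{\text{i.i.d.}}{\sim}\chi_1^2 .$$

*Proof of Theorem 3.1.* Norms are now taken in $\ell^2$. For a function $u$ on $\mathcal Y$, write $\bar u_\alpha=n_\alpha^{-1}\sum_ju(y_{\alpha j})$. Put

$$Z_n=\sqrt{n_1n_2/n}\;(\bar\xi_1-\bar\xi_2).$$

*Step 1: Reduction to a squared norm.* The statistic evaluates $\tilde K$ only at pairs of independent observations. By (3), we may therefore replace $\tilde K(y,y')$ with $\langle\xi(y),\xi(y')\rangle$ almost surely. Then $\tilde S_{12}=\langle\bar\xi_1,\bar\xi_2\rangle$ and $\tilde S_{\alpha\alpha}=\|\bar\xi_\alpha\|^2-s_\alpha^2/n_\alpha$, where

$$s_\alpha^2=\frac{n_\alpha}{n_\alpha-1}\Big(\frac1{n_\alpha}\sum_j\|\xi(y_{\alpha j})\|^2-\|\bar\xi_\alpha\|^2\Big).$$

By (2), $E\|\xi(y_{\alpha1})\|^2=\Lambda$ and $E\|\bar\xi_\alpha\|^2=\Lambda/n_\alpha$, so the law of large numbers gives $s_\alpha^2\xrightarrow{p}\Lambda$. Hence

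$$\tilde T_n=\|Z_n\|^2-\frac{n_2}{n}s_1^2-\frac{n_1}{n}s_2^2=\|Z_n\|^2-\Lambda+o_p(1). \tag{4}$$

*Step 2: Conditioning in two ways.* Let $g=(g_r)$ be a sequence of i.i.d. $\mathcal N(0,1)$ variables, independent of the data. Set

$$f(y)=\sum_r\sqrt{\lambda_r}\,g_r\psi_r(y),\qquad V=\sum_r\lambda_rg_r^2,\qquad D_n=\sqrt{n_1n_2/n}\;(\bar f_1-\bar f_2).$$

For each $y$, the series for $f(y)$ converges almost surely by (F2). We put $f(y)=0$ where it diverges, so that $f$ is jointly measurable in $(g,y)$. Also $V<\infty$ almost surely, since $E(V)=\Lambda$. Fix a real number $t$.

First fix the data. Then $D_n=\sum_rg_rZ_{n,r}$ almost surely, where the $Z_{n,r}$ are the coordinates of $Z_n$. This variable is $\mathcal N(0,\|Z_n\|^2)$, so

$$E(e^{itD_n}\mid\text{data})=e^{-t^2\|Z_n\|^2/2}. \tag{5}$$

Now fix $g$ instead. By Fubini's theorem, for almost every $g$ the series for $f$ converges $P$-almost everywhere. As $V<\infty$ and the $\psi_r$ are orthonormal and centered, it also converges in $L^2(P)$, with $\int f\,dP=0$ and $\int f^2dP=V$. So, given $g$, the $f(y_{\alpha j})$ are i.i.d. real variables with mean $0$ and variance $V$. Applying the univariate CLT to each of the two independent samples, we get

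$$D_n=\sqrt{\frac{n_2}{n}}\,\big(\sqrt{n_1}\,\bar f_1\big)-\sqrt{\frac{n_1}{n}}\,\big(\sqrt{n_2}\,\bar f_2\big)\xrightarrow{d}\mathcal N\big(0,(1-\tau)V+\tau V\big)=\mathcal N(0,V).$$

Therefore

$$E(e^{itD_n}\mid g)\to e^{-t^2V/2}\quad\text{almost surely}. \tag{6}$$

Take expectations in (5) and (6). By bounded convergence,

$$E\big(e^{-t^2\|Z_n\|^2/2}\big)=E\big(e^{itD_n}\big)\longrightarrow E\big(e^{-t^2V/2}\big).$$

Since $t$ is arbitrary, (F3) gives $\|Z_n\|^2\xrightarrow{d}V$. By (4) and Slutsky's lemma,

$$\tilde T_n\xrightarrow{d}V-\Lambda=\sum_r\lambda_r(g_r^2-1),$$

which is the assertion with $A_r=g_r^2$. □
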